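# What three measurements can bound in a nonparametric mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three conditionally i.i.d. measurements identify a finite mixture whose components are known to be linearly independent. Without that knowledge, other mixtures can fit the same data. We ask for which parameters the linearly independent solution is nevertheless a bound, and we answer this for all population averages of weakly continuous functionals of distributions on a compact interval. The solution is always a lower bound if and only if, on every simplex of distributions, the functional equals a cubic polynomial plus $\langle v,M^{-1}v\rangle$, with $v$ quadratic and $M$ a positive affine operator pencil. The same condition decides whether a lower confidence bound can be valid for all mixtures and asymptotically tight at complete ones. For earnings in a compact positive range, the Theil index of permanent earnings qualifies, and the Atkinson index qualifies exactly when inequality aversion is at most two. A quartic in linearly independent moments qualifies exactly when its leading form is a sum of squares. For functions of finitely many moments with a uniformly positive pencil, we give a closed-form estimator whose limit is a lower bound even when too few components are fitted.

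**Keywords:** completeness, finite mixture, inequality index, operator pencil, partial identification.

## Introduction

Repeated measurements identify mixtures without functional-form restrictions (Hall and Zhou 2003; Allman et al. 2009). Bonhomme, Jochmans, and Robin (2013), henceforth BJR, recover a mixture from three measurements by jointly diagonalizing whitened moment matrices. They use the result to split earnings inequality into permanent and transitory parts. Their argument needs a rank condition, namely linear independence of the components. Their estimator also needs the right number of components, and they report that fitting too few appears to aggregate the true ones.

Both requirements matter. A mixture that meets the rank condition can share its three-measurement distribution with mixtures that do not (Vandermeulen and Scott 2019). In this paper we ask which conclusions survive in one-sided form. If the identified mixture shows a certain amount of permanent inequality, must every mixture compatible with the data show at least as much?

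The answer depends on how inequality is measured. We characterize all averages of continuous functionals for which it is yes. No smoothness is assumed, but the functionals that qualify turn out to be analytic and to have one explicit form. They include the Theil index and minus the within-type standard deviation. They exclude the poverty gap and Atkinson indices with aversion above two. For an excluded functional, no valid lower confidence bound is tight at all linearly independent mixtures, even if the rank condition is maintained.

The closest statistical results concern either more measurements or binary outcomes. With four measurements, a linearly independent finite mixture is unique among finite mixtures (Vandermeulen and Scott 2019). Newman (2026) obtains uniqueness at order four for general mixtures under completeness, using a compression identity that holds at order three. These results do not say what is bounded at order three, where uniqueness can fail. For binary outcomes, D'Haultfœuille and Rathelot (2017) derive sharp bounds on segregation indices from the classical moment problem; see also Lindsay (1989). There, a nonnegative fourth derivative makes the two-point solution a lower bound. With continuous outcomes we show that this is not enough. Nor is it enough to check the functional along each segment between two distributions.

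Several of our tools are borrowed. The duality step follows Kemperman (1968). Representations by inverses of operator pencils are due to Bessmertnyi (2002), Helton et al. (2006), and Agler et al. (2012), and our passage from a separating functional to a Hilbert space is in the spirit of that literature. In one variable, our class coincides with the operator 4-tone functions of Franz et al. (2014). Lower bounds obtained by restricting a quadratic program are standard in quadrature (Golub and Meurant 2010), and Brown et al. (2024) use them to bound entropies. The contribution here is to show that this form is forced by the three-measurement problem.

Section 1 contains the characterization and examples. Section 2 constructs the estimator, and Section 3 treats inference. The remaining proofs are in two appendices.

## 1. Identification

### 1.1. Characterization

Let $\mathcal P$ be the set of probability distributions on $[-1,1]$, with the weak topology. An individual of latent type $x$ has distribution $F_x\in\mathcal P$, and $y_1,\dots,y_T$ are independent draws from $F_x$. A *mixture* is the law $\mu$ of $F_x$. It need not be discrete. Two mixtures are *equivalent* if they imply the same law for $(y_1,y_2,y_3)$.

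For a bounded function $h$, write $\bar h=\int h\,dF_x$. Conditional independence gives

$$\mathbb E[h_1(y_1)h_2(y_2)h_3(y_3)\mid x]=\bar h_1\bar h_2\bar h_3 .$$

So any polynomial of degree at most three in such conditional means is the conditional mean of a statistic of three measurements.

A mixture is *complete* if the $\bar h$, for continuous $h$, are dense in $L^2(\mu)$. This is the type of injectivity condition used by Hu and Schennach (2008). A finite mixture is complete exactly when its components are linearly independent.

The parameter of interest is

$$\Phi(\mu)=\mathbb E[\phi(F_x)],$$

where $\phi:\mathcal P\to\mathbb R$ is continuous. A *minorant* is a continuous function $\Psi(y_1,y_2,y_3)$ with $\int\Psi\,dF^{\otimes3}\le\phi(F)$ for every $F\in\mathcal P$. Let $\Delta$ be the probability simplex in $\mathbb R^n$ and $\Delta^\circ$ its relative interior.

**Definition 1 (pencil form).** *A function $\psi$ has pencil form on a convex set if, on that set,*

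$$\psi(\theta)=p(\theta)+\langle v(\theta),M(\theta)^{-1}v(\theta)\rangle. \tag{1.1}$$

*Here $p$ is a polynomial of degree at most three, and $v$ is a polynomial of degree at most two with values in a real Hilbert space $\mathcal H$. The map $M$ is affine, and each $M(\theta)$ is a bounded, self-adjoint, positive operator on $\mathcal H$ with a bounded inverse.*

**Theorem 1 (one-sided identification).** *For continuous $\phi$, the following are equivalent.*

1. *Every finite mixture with linearly independent components minimizes $\Phi$ among the mixtures equivalent to it.*
2. *Every complete mixture does so.*
3. *For all $n$ and all $F_1,\dots,F_n\in\mathcal P$, the function $\theta\mapsto\phi(\sum_j\theta_jF_j)$ has pencil form on $\Delta^\circ$.*

*When these hold, $\Phi(\mu)$ is the supremum of $\mathbb E[\Psi]$ over minorants at every complete $\mu$. When they fail, statement 1 is violated by a pair of finite mixtures with strictly positive continuous densities.*

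We write $\mathcal L$ for the class of continuous functionals satisfying these conditions.

*Proof.* Statement 2 clearly implies statement 1. We will use the identity

$$\langle v,M^{-1}v\rangle=2\langle v,u\rangle-\langle u,Mu\rangle+\langle u^*-u,M(u^*-u)\rangle,\qquad u^*=M^{-1}v, \tag{1.2}$$

which holds for all $u\in\mathcal H$.

*Statement 3 implies statement 2.* Take an equally spaced grid $s_1,\dots,s_n$ on $[-1,1]$, including the endpoints, with piecewise linear hat functions $\eta_j$. Put $g_j=(1-1/n)\eta_j+1/n^2$. The vector $\int g\,dF$ stays in a compact subset of $\Delta^\circ$.

The distribution that puts mass $\int g_j\,dF$ at $s_j$ is within Wasserstein distance $O(1/n)$ of $F$, uniformly in $F$. Let $\psi(\theta)$ be the value of $\phi$ at the distribution with masses $\theta_j$ on the grid. Since $\phi$ is uniformly continuous,

$$\epsilon_n=\sup_F\Big|\phi(F)-\psi\Big(\int g\,dF\Big)\Big|\longrightarrow0 .$$

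Represent $\psi$ as in (1.1). Let $u(x)=\sum_k\bar h_ku_k$ be a finite sum, with $h_k$ continuous and $u_k\in\mathcal H$. Then

$$p(\bar g)+2\langle v(\bar g),u(x)\rangle-\langle u(x),M(\bar g)u(x)\rangle-\epsilon_n$$

is a cubic polynomial in conditional means. By (1.2) it is at most $\phi(F_x)$, whatever $F_x$ is. It is therefore the conditional mean of a minorant $\Psi$, and

$$\mathbb E[\Psi]\ge\Phi(\mu)-2\epsilon_n-\mathbb E\langle u^*-u,M(\bar g)(u^*-u)\rangle,\qquad u^*=M(\bar g)^{-1}v(\bar g).$$

The function $u^*$ is a continuous function of $\bar g$ on a compact set. If $\mu$ is complete, the sums $u(x)$ approximate it in $L^2(\mu;\mathcal H)$. Hence $\sup_\Psi\mathbb E[\Psi]=\Phi(\mu)$. Each $\mathbb E[\Psi]$ is the same under any equivalent mixture $\mu'$ and is at most $\Phi(\mu')$. This gives statement 2.

*Statement 1 implies statement 3.* Fix $F_1,\dots,F_n$, and let $\psi(\theta)=\phi(\sum_j\theta_jF_j)$ on $\Delta$. For a finite set $S=\{t_1,\dots,t_K\}\subset\Delta^\circ$, define

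$$Bz=\sum_kz_kt_k,\qquad Z=\{z\in\mathbb R^K:Bz\in\Delta\}.$$

The coordinates of $z\in Z$ sum to one but may be negative. Let $\delta_k$ be the unit vectors. Within the hyperplane $\sum_kz_k=1$, the points $\delta_k$ and $(\delta_k+\delta_l)/2$ are interior to $Z$.

*Step 1: a moment inequality.* Let $\sigma_0$ be uniform on the unit vectors. We claim that every finitely supported probability $\sigma$ on $Z$ satisfies

$$\int z^{\otimes3}d\sigma=\int z^{\otimes3}d\sigma_0\quad\Longrightarrow\quad\int\psi(Bz)\,d\sigma\ge\int\psi(Bz)\,d\sigma_0. \tag{1.3}$$

Choose strictly positive continuous densities $f_j$ that approximate the $F_j$ weakly. Choose continuous functions $e_1,\dots,e_K$ that integrate to zero and are linearly independent modulo the span of the $f_j$. Set

$$f_z=\sum_j(Bz)_jf_j+\epsilon\sum_kz_ke_k .$$

For small $\epsilon>0$, this is a strictly positive density at each of the finitely many points charged by $\sigma$ or $\sigma_0$. The densities $f_{\delta_k}$ are linearly independent.

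Because $f_z$ is linear in $z$, the mixtures induced by $\sigma$ and $\sigma_0$ are equivalent. Apply statement 1 to them, let $\epsilon\to0$, and then let $f_j\to F_j$. This proves (1.3). It is the only use of statement 1, so the last assertion of the theorem will also follow.

*Step 2: cubic minorants on $Z$.* Let $\mathcal Q_S$ be the set of cubic forms $P$ on $\mathbb R^K$ with

$$P(z)\le\psi(Bz)\ \text{ on }Z,\qquad P(\delta_k)=\psi(t_k)\ \text{ for all }k.$$

We show that $\mathcal Q_S$ is nonempty and compact. We first record that

$$P\le0\text{ on }Z\ \text{ and }\ P(\delta_k)=0\text{ for all }k\quad\Longrightarrow\quad P=0. \tag{1.4}$$

At an interior zero of such a $P$, the gradient vanishes along the hyperplane. By Euler's identity it then vanishes entirely. At the points $\delta_k$, this removes all terms $z_k^3$ and $z_k^2z_l$. So $P$ also vanishes at $(\delta_k+\delta_l)/2$, where a zero gradient removes the terms $z_kz_lz_m$. This proves (1.4).

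Now consider the convex cone of pairs

$$\Big(\int z^{\otimes3}d\sigma,\ \int\psi(Bz)\,d\sigma+c\Big),$$

where $c\ge0$ and $\sigma$ is a finitely supported nonnegative measure on $Z$. It lies in the product of the space of symmetric tensors with $\mathbb R$. The first entry determines the mass of $\sigma$. By (1.3), the pair given by $\sigma_0$ and $c=0$ is therefore not interior to the cone.

A supporting hyperplane at that pair yields $(\gamma,P)\ne0$ with $\gamma\ge0$, such that $P(z)\le\gamma\psi(Bz)$ on $Z$ with equality at each $\delta_k$. By (1.4), $\gamma>0$, so $P/\gamma\in\mathcal Q_S$.

The set $\mathcal Q_S$ is closed. If it were unbounded, a limit of normalized elements would contradict (1.4).

*Step 3: one form for all $S$.* Let $\mathcal Z$ be the vector space of finitely supported real functions on $\Delta^\circ$, and extend $B$ to it. A cubic form on $\mathcal Z$ is a symmetric array indexed by triples of points.

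Restricting an element of $\mathcal Q_S$ to $S'\subset S$ gives an element of $\mathcal Q_{S'}$. So each entry is confined to a compact set that depends only on its own triple. In the product of these sets, the conditions "the restriction to $S$ lies in $\mathcal Q_S$" are closed and have the finite intersection property. By Tychonoff's theorem, one cubic form $P$ on $\mathcal Z$ satisfies them all. Thus

$$P(z)\le\psi(Bz)\ \text{ whenever }Bz\in\Delta,\qquad\psi(\theta)=\max_{Bz=\theta}P(z)\ \text{ for }\theta\in\Delta^\circ. \tag{1.5}$$

*Step 4: the pencil.* The map $B:\mathcal Z\to\mathbb R^n$ is onto. Fix a linear right inverse $B^-$. For $u\in\ker B$, expand

$$P(B^-\theta+u)=p(\theta)+2v(\theta;u)-M(\theta;u,u)+P(u).$$

Here $p$ is cubic, $v$ is quadratic in $\theta$ and linear in $u$, and $M$ is linear in $\theta$ and symmetric bilinear in $u$.

For $\theta\in\Delta$, the expression is bounded above in $u$ by (1.5). Scaling $u$ shows that $P(u)=0$ and that $M(\theta;u,u)\ge0$.

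Let $\|u\|^2$ be the sum of $M(\theta;u,u)$ over the vertices $\theta$ of $\Delta$. Let $\mathcal H$ be the Hilbert space obtained from $\ker B$ by dividing out null vectors and completing. The forms $M(\theta;\cdot,\cdot)$ define operators, linear in $\theta$, with

$$(\min_j\theta_j)I\preceq M(\theta)\preceq I\qquad\text{on }\Delta .$$

Scaling $u$ once more gives $v(\theta;u)^2\le(\psi(\theta)-p(\theta))\|u\|^2$. So $v(\theta;\cdot)$ is represented by a vector $v(\theta)\in\mathcal H$. The coefficients of a quadratic form are linear combinations of finitely many of its values on $\Delta$, so $v$ is an $\mathcal H$-valued quadratic. The maximum in (1.5) now equals (1.1), by (1.2). ∎

Step 4 shows why three measurements are special. A cubic that is bounded above in the free directions must be quadratic in them, and a concave quadratic can be maximized in closed form.

### 1.2. Examples

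The first application is to indices of permanent earnings $\bar g$, where $g(y)$ denotes earnings.

**Corollary 1 (one moment).** *Let $g$ be continuous with range $[a,b]$, where $a<b$. Let $\psi$ be continuous on $[a,b]$, and fix $t_*\in(a,b)$. Then $\phi(F)=\psi(\int g\,dF)$ belongs to $\mathcal L$ if and only if*

$$\psi(t)=p(t)+\int\frac{(t-t_*)^4}{1+\lambda(t-t_*)}\,d\nu(\lambda)\qquad\text{on }(a,b), \tag{1.6}$$

*for a polynomial $p$ of degree at most three and a finite nonnegative measure $\nu$ on $[-1/(b-t_*),\,1/(t_*-a)]$.*

*If $a>0$ and $\psi''(t)=t^{\kappa-2}$, then $\phi\in\mathcal L$ exactly when $\kappa\in[-1,2]\cup[3,4]$, and $-\phi\in\mathcal L$ exactly when $\kappa\in[2,3]$.*

Mean earnings are the same across equivalent mixtures. The corollary therefore covers the generalized entropy indices, including Theil's index ($\kappa=1$) and the mean log deviation ($\kappa=0$).

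It also covers Atkinson's index with aversion $1-\kappa>0$. The identified mixture is always the least unequal one if and only if aversion is at most two. Above two, neither direction is guaranteed, although $\psi^{(4)}>0$. The poverty gap $(c-t)_+$, with $a<c<b$, fails in both directions because it is not analytic.

With several moments a new obstruction appears.

**Corollary 2 (several moments).**

1. *If $\phi\in\mathcal L$, then on each simplex its fourth-order Taylor form at every interior point is a sum of squares of quadratic forms.*
2. *Both $\phi$ and $-\phi$ belong to $\mathcal L$ if and only if $\phi$ is a polynomial of degree at most three on every simplex.*
3. *Let $1,g_1,\dots,g_d$ be continuous and linearly independent, and let $\psi$ be a polynomial of degree four. Then $\psi(\int g\,dF)$ belongs to $\mathcal L$ if and only if the leading form of $\psi$ is a sum of squares.*

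Choi and Lam (1977) show that

$$\theta_4^4+\theta_1^2\theta_2^2+\theta_2^2\theta_3^2+\theta_3^2\theta_1^2-4\theta_1\theta_2\theta_3\theta_4$$

is nonnegative but is not a sum of squares. The corresponding functional has pencil form on every segment, yet is not in $\mathcal L$. Theorem 1 thus does not reduce to its one-variable case.

A convenient way to establish statement 1 of Theorem 1 is to write

$$\phi(F)=\sup_{u\in\mathbb R^m}\pi\Big(\int g\,dF,\ u\Big), \tag{1.7}$$

with $g$ bounded and $\pi$ a cubic polynomial. Given linearly independent components $F_k$, pick $\epsilon$-optimal $u_k$ and a function $h$ with $\int h\,dF_k=u_k$. Then $\mathbb E[\pi(\bar g,\bar h)]$ is common to all equivalent mixtures. It is at most $\Phi$ for each of them, and at least $\Phi-\epsilon$ for the given one. The resulting inequality is preserved by integration over families of such functionals.

For example, let $V=\theta_2-\theta_1^2$ be the variance of $F$, where $\theta_1$ and $\theta_2$ are its first two moments. Then

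$$\sqrt V=\frac2\pi\int_0^\infty\frac{V}{V+s^2}\,ds,\qquad\frac V{V+s^2}=\min_{u,w}\Big\{\frac{w^2\theta_2-2wu\theta_1+u^2}{s^2}+(1-w)^2\Big\}.$$

So $-\sqrt V\in\mathcal L$. The identified mixture has the *largest* average within-type standard deviation of all mixtures compatible with the data.

## 2. Estimation

The pencil form also signs the bias from fitting too few components. We now restrict attention to functions of finitely many moments.

**Assumption 1 (functional).** *We have $\phi(F)=\psi(\int g\,dF)$ for a continuous $g:[-1,1]\to\mathbb R^d$. On the convex hull of the range of $g$, the function $\psi$ has pencil form, with*

$$M(\theta)=M_0+\sum_{j=1}^d\theta_jM_j,\qquad 0\prec\underline\lambda I\preceq M(\theta)\preceq\overline\lambda I .$$

The generalized entropy members of $\mathcal L$ satisfy this with $\overline\lambda/\underline\lambda=b/a$; see Appendix A.

**Assumption 2 (working rank).** *The functions $h=(h_1,\dots,h_K)'$ are bounded, and $A_*=\mathbb E[h(y_1)h(y_2)']$ is nonsingular.*

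This assumption places no upper bound on the number of types, and it does not require completeness.

Following BJR, choose a whitening matrix $W$ with $WA_*W'=I_K$. Put $q=Wh$ and

$$C_0=I_K,\qquad C_j=\mathbb E[q(y_1)q(y_2)'g_j(y_3)].$$

The $\bar q_k$ are orthonormal in $L^2(\mu)$. In any orthonormal basis, BJR's $k$th component is obtained by weighting $y_3$ by $q_k(y_1)q_k(y_2)$. Its population value is $\mathbb E[\bar q_k^2F_x]$, an average of true components. This accounts for the aggregation that they observe.

When $K$ is too small, the $C_j$ need not commute. Instead of diagonalizing them, we substitute them into the pencil. Define

$$\mathbb M=\sum_{j=0}^dC_j\otimes M_j,\qquad\beta=\big(\mathbb E[\bar q_k\,v(\bar g)]\big)_{k\le K}\in\mathcal H^K,$$

and

$$\Phi_K=\mathbb E[p(\bar g)]+\langle\beta,\mathbb M^{-1}\beta\rangle. \tag{2.1}$$

Every ingredient is a moment of three measurements. Also let

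$$u=\mathbb M^{-1}\beta,\qquad u(x)=\sum_k\bar q_ku_k,\qquad r=v(\bar g)-M(\bar g)u(x).$$

**Theorem 2 (sign and size of the bias).** *Under Assumptions 1–2, the following hold.*

1. *We have $\Phi_K\le\Phi$, with equality if the mixture has exactly $K$ components. Enlarging the span of $h$ cannot lower $\Phi_K$. Along nested spans whose conditional means become dense in $L^2(\mu)$, $\Phi_K\to\Phi$.*
2. *The bias satisfies*
$$\mathbb E\|r\|^2/\overline\lambda\ \le\ \Phi-\Phi_K\ \le\ \mathbb E\|r\|^2/\underline\lambda,$$
*and $\mathbb E\|r\|^2$ is a moment of four measurements.*
3. *Suppose that $d=1$ and that $1$ and $g$ lie in the span of $h$. Choose $W$ so that $C_1=\mathrm{diag}[t_1,\dots,t_K]$. Then the weights $\omega_k=(\mathbb E[q_k(y_1)])^2$ sum to one, and $\Phi_K=\sum_k\omega_k\psi(t_k)$.*

Part 3 is an ordinary latent-class calculation, with class means $t_k$ and proportions $\omega_k$. Classes obtained in this way never overstate the Theil index of permanent earnings, whatever the true heterogeneity. By part 2, a fourth measurement determines the shortfall up to a known factor.

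## 3. Distribution theory

Suppose that $N$ individuals are sampled independently, each with $T\ge3$ measurements. Form $\widehat\Phi_K$ by replacing the moments in (2.1), including $A_*$, by averages over individuals and over ordered tuples of distinct measurements. Let $\Psi_K$ be the individual-level statistic obtained in the same way from the cubic

$$p(\bar g)+2\langle v(\bar g),u(x)\rangle-\langle u(x),M(\bar g)u(x)\rangle .$$

**Theorem 3 (asymptotic normality).** *Under Assumptions 1–2, with $h$ fixed,*

$$\sqrt N(\widehat\Phi_K-\Phi_K)\xrightarrow{L}\mathcal N(0,\operatorname{var}[\Psi_K]).$$

If the variance is positive, the usual one-sided Wald bound covers $\Phi$ with at least its nominal asymptotic probability. This does not require $K$ to be correct or any eigenvalues to be simple.

The last result applies to all continuous $\phi$ and to all procedures. Fix $\alpha\in(0,1)$.

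**Theorem 4 (confidence bounds).** *Let $T=3$, and let $\phi$ be continuous.*

1. *If $\phi\in\mathcal L$, there are statistics $L_N$ with $\Pr\{L_N\le\Phi\}\ge1-\alpha$ for every $N$ and every mixture. They satisfy $\Pr\{L_N\ge\Phi-\epsilon\}\to1$ at every complete mixture, for every $\epsilon>0$.*
2. *If $\phi\notin\mathcal L$, there are a finite mixture $\mu_0$ with linearly independent components and an $\epsilon>0$ with the following property. For every $N$, any $L_N$ that has coverage at least $1-\alpha$ at all finite mixtures with linearly independent components satisfies*
$$\Pr\nolimits_{\mu_0}\{L_N\le\Phi(\mu_0)-\epsilon\}\ge1-\alpha .$$

Part 1 is an existence statement, while Theorem 3 supplies a computable procedure. Part 2 shows that maintaining the rank condition does not help unless it is strengthened quantitatively.

## Conclusion

Among averages of continuous functionals, we have determined which conclusions drawn from three measurements remain valid as bounds when the rank condition is dropped. The same class governs the existence of tight confidence bounds. Under Assumption 1, its representation gives an estimator whose asymptotic bias has a known sign when too few components are fitted.

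The bounds are sharp at complete mixtures. We do not claim sharpness at other mixtures. Measurements that are not identically distributed, and parameters that are not averages over types, are outside our characterization.

## Appendix A. Proofs of the corollaries

We begin with a normalization. Let $\psi$ have pencil form near $\theta_*$, and let $u_1$ be the first-order Taylor polynomial of $M^{-1}v$ at $\theta_*$. Then

$$w=v-Mu_1=M(M^{-1}v-u_1)$$

is a polynomial of degree at most two, and it is $O(\|\theta-\theta_*\|^2)$. So it is a quadratic form in $\theta-\theta_*$. Applying (1.2) with $u=u_1$ gives

$$\psi(\theta)=\widetilde p(\theta)+\langle w(\theta-\theta_*),M(\theta)^{-1}w(\theta-\theta_*)\rangle, \tag{A.1}$$

where $\widetilde p$ has degree at most three.

**Proof of Corollary 1.** Suppose $\phi\in\mathcal L$. Apply Theorem 1 to two point masses at which $g$ equals $a$ and $b$. Then $\psi$ has pencil form on $(a,b)$.

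In (A.1), conjugation by $M(t_*)^{-1/2}$ lets us take $M(t)=I+(t-t_*)X$ and $w=(t-t_*)^2w_0$. Positivity of $M$ puts the spectrum of $X$ in the stated interval. The spectral measure of $X$ at $w_0$ gives (1.6).

Conversely, (1.6) is a pencil form on $(a,b)$. Take $\mathcal H=L^2(\nu)$ and $v=(t-t_*)^2$, and let $M(t)$ be multiplication by $1+\lambda(t-t_*)$. On any open simplex of distributions, $\int g\,dF$ is affine and is either constant or contained in $(a,b)$. So statement 3 of Theorem 1 holds.

Now let $\psi''=t^{\kappa-2}$. Then $\psi^{(4)}=ct^{-m}$, with $c=(\kappa-2)(\kappa-3)$ and $m=4-\kappa$. Under (1.6),

$$\frac{\psi^{(4+i)}(t_*)}{(4+i)!}=\int(-\lambda)^i\,d\nu(\lambda).$$

Hence $\pm\phi\in\mathcal L$ requires $\pm c\ge0$. By the Cauchy–Schwarz inequality, it also requires

$$0\le\frac{\psi^{(4)}(t_*)\,\psi^{(6)}(t_*)}{4!\,6!}-\Big(\frac{\psi^{(5)}(t_*)}{5!}\Big)^2=\frac{c^2\,t_*^{-2m-2}\,m(5-m)}{86400}.$$

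These conditions give the stated ranges of $\kappa$.

For sufficiency, first let $0<m<5$. Then $t^{-m}$ is a positive multiple of $\int_0^\infty s^{4-m}(t+s)^{-5}ds$. The function $1/(t+s)$ has fourth derivative $24(t+s)^{-5}$. It differs from its cubic Taylor polynomial at $t_*$ by

$$\frac{\lambda^5(t-t_*)^4}{1+\lambda(t-t_*)},\qquad\lambda=\frac1{t_*+s}.$$

Integrating in $s$ gives (1.6) for $\operatorname{sign}(c)\,\psi$, with a finite $\nu$ on $[0,1/t_*]$. The cases $m=0$ and $m=5$ correspond to point masses at the two endpoints, and if $c=0$ then $\psi$ is a cubic. For $\lambda\in[0,1/t_*]$, we have $a/t_*\le1+\lambda(t-t_*)\le b/t_*$ on $[a,b]$. This also verifies Assumption 1. ∎

**Proof of Corollary 2.** By (A.1), the fourth-order Taylor form at $\theta_*$ is $\|M(\theta_*)^{-1/2}w\|^2$. The coefficients of $w$ span a finite-dimensional space, so this is a finite sum of squares. This proves part 1.

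If both $\phi$ and $-\phi$ are in $\mathcal L$, the form vanishes at every interior point, so $\phi$ is cubic on each simplex. The converse is (1.1) with $v=0$. This proves part 2.

For necessity in part 3, choose $d+1$ point masses at which the values of $g$ are affinely independent, and apply part 1. For sufficiency, write $\psi=p+\|v\|^2$ and take $M=I$. ∎

## Appendix B. Proofs of Theorems 2–4

**Proof of Theorem 2.** For any $u\in\mathcal H^K$, with $u(x)=\sum_k\bar q_ku_k$,

$$\mathbb E\langle u(x),M(\bar g)u(x)\rangle=\langle u,\mathbb Mu\rangle,\qquad\mathbb E\langle v(\bar g),u(x)\rangle=\langle\beta,u\rangle .$$

Orthonormality of the $\bar q_k$ gives $\mathbb M\succeq\underline\lambda I$. Let $u^*(x)=M(\bar g)^{-1}v(\bar g)$. Taking expectations in (1.2) and optimizing over $u$ yields

$$\Phi-\Phi_K=\min_{u\in\mathcal H^K}\mathbb E\langle u^*(x)-u(x),M(\bar g)(u^*(x)-u(x))\rangle=\mathbb E\langle r,M(\bar g)^{-1}r\rangle .$$

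The middle expression is a squared distance from $u^*$ to a subspace, in a norm equivalent to that of $L^2(\mu;\mathcal H)$. With exactly $K$ components, that subspace is the whole space. Part 1 follows. The last expression gives part 2, because $r$ is quadratic in conditional means.

For part 3, let $e=\mathbb E[\bar q]$. Both $1$ and $\bar g$ lie in the span of the $\bar q_k$, so $1=e'\bar q$ and $\bar g=(C_1e)'\bar q$. Consequently,

$$\mathbb E[\bar q\,\bar g^{\,i}]=C_1^ie\quad(i\le2),\qquad\mathbb E[\bar g^{\,i}]=e'C_1^ie\quad(i\le3).$$

Thus $e'e=1$, $\beta_k=e_kv(t_k)$, and $\mathbb E[p(\bar g)]=\sum_ke_k^2p(t_k)$. The operator $\mathbb M$ is block diagonal with blocks $M(t_k)$, and $t_k=\mathbb E[\bar q_k^2\bar g]$ lies in the range of $g$. Substituting into (2.1) completes the proof. ∎

**Proof of Theorem 3.** Expression (2.1) is invariant to nonsingular linear transformations of $q$, provided $C_0$ is transformed as well. We may therefore compute $\widehat\Phi_K$ in the population basis $q$, with $C_0$ replaced by its sample analog.

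Both $\widehat\beta$ and $\widehat{\mathbb M}$ depend linearly on finitely many bounded sample means. They therefore converge in norm at rate $N^{-1/2}$. Let $\overline\Psi_K$ be the sample mean of $\Psi_K$. With probability approaching one, $\widehat{\mathbb M}\succeq(\underline\lambda/2)I$, and (1.2) gives

$$\widehat\Phi_K-\overline\Psi_K=\big\langle\widehat\beta-\widehat{\mathbb M}u,\ \widehat{\mathbb M}^{-1}(\widehat\beta-\widehat{\mathbb M}u)\big\rangle=O_P(1/N),$$

because $\beta=\mathbb Mu$. Since $\Psi_K$ is bounded with mean $\Phi_K$, the central limit theorem applies. ∎

**Proof of Theorem 4.** The minorants form a subset of the separable space $C([-1,1]^3)$. Choose a dense sequence $\Psi^{(m)}$ among them, with sample means $\overline\Psi^{(m)}$. Set

$$L_N=\sup_{m\ge1}\Big\{\overline\Psi^{(m)}-\|\Psi^{(m)}\|_\infty\sqrt{\tfrac2N\log\tfrac{m(m+1)}\alpha}\Big\}.$$

Hoeffding's inequality and a union bound give coverage at every mixture. At a complete mixture, Theorem 1 provides an $m$ with $\mathbb E[\Psi^{(m)}]>\Phi-\epsilon/2$. The law of large numbers then proves part 1.

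If $\phi\notin\mathcal L$, Theorem 1 provides equivalent finite mixtures $\mu_0$ and $\mu_1$ with strictly positive continuous densities. The components of $\mu_0$ are linearly independent, and $\Phi(\mu_1)=\Phi(\mu_0)-2\epsilon$ for some $\epsilon>0$.

As in Step 1, arbitrarily small uniform perturbations make the components of $\mu_1$ linearly independent while keeping $\Phi\le\Phi(\mu_0)-\epsilon$. Under each perturbed mixture, coverage implies

$$\Pr\{L_N\le\Phi(\mu_0)-\epsilon\}\ge1-\alpha .$$

Fix $N$ and let the perturbation vanish. The law of the sample converges in total variation to its law under $\mu_1$, which is also its law under $\mu_0$. This proves part 2. ∎
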